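# Common schedules in mixed liner fleets: A tight cost bound for any number of ship types

Claude

*Autonomous unpublished manuscript*

Ships with different emission reduction technologies prefer different speeds, but all ships on a liner route must keep one schedule. This study asks how the cost of that requirement grows with the number of ship types. We use the fleet deployment and speed optimization model of Zhuge et al. (2026), with carbon costs equal to a type-specific rate times a leg-specific coverage share. Let $\bar n$ bound the number of ships that any single type would choose for a route, and let $B$ be the largest weekly fuel and carbon bill of one ship at full speed. If at most one type switches fuel in emission control areas, common schedules cost the entire network $O(\bar nB)$, however many routes and types there are. With $s$ fuel-switching types, the cost is $O(\bar nB(1+s)^{1/3})$, whereas the Shapley–Folkman bound is linear in the number of types. Both bounds hold against a linear relaxation and are attained by a deterministic rounding algorithm. The general bound is tight up to a constant factor. For the cubic fuel law, the algorithm runs in time polynomial in the input length and $\bar n$, and no algorithm with such a running time achieves an exponent below $1/3$ unless P = NP.

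*Key words:* Fleet deployment; speed optimization; common schedule; duality gap; optimal transport

## 1. Introduction

Environmental regulations make the price of burning fuel depend on both the ship and its location. A traditional ship changes to a more expensive fuel in Emission Control Areas (ECAs), while ships using scrubbers, liquefied natural gas, or methanol do not. The European Union Emissions Trading System (EU ETS) adds a charge that varies with the fuel and the leg. Each ship type therefore has its own preferred division of the round-trip time among the legs, and types sharing a route have to compromise.

Zhuge et al. (2026) model this compromise. They show that, with $|I|$ ship types, some optimal plan mixes types on at most $|I|-1$ routes, and they report how far mixed schedules deviate from the preferred ones. They do not bound the cost of these deviations. Their structural result suggests that each new type may add one route's worth of loss. We ask whether the loss really accumulates in this way.

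It does not. A company with many types can place similar ships together, and the loss from doing so is quadratic in their dissimilarity. What matters is the dimension of the set of prices that the ships face. This set is planar under either regulation alone and can be three-dimensional under both.

This study makes three contributions, all for carbon costs of the product form stated in Section 3. First, it bounds the gap between the model and a linear program built from single-type costs. The gap is at most a constant number of full-speed route bills when only one type switches fuel, as in Zhuge et al. (2026), and grows at most as the cube root of the number of such types. Second, it develops the rounding method behind this bound, whose quadratic transport cost in the plane has no logarithmic factor. Third, it shows that the cube root is optimal, both for the cost of common schedules and, unless P = NP, for the additive error of polynomial-time algorithms.

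Section 2 reviews related work, and Section 3 states the model. Section 4 gives the algorithm and its guarantee, Section 5 gives the matching instances, and Section 6 concludes. All proofs are in the Electronic Companion following the references.

## 2. Literature review

Three streams of research are relevant: fleet deployment with speed optimization, duality gaps of separable problems, and geometric rounding.

In the first stream, Wang and Wang (2016) give a polynomial-time algorithm for speed optimization when routes share a pool of ships. Wang and Wang (2021) deploy and schedule heterogeneous ships on one route. Zhuge et al. (2026) treat a network with several types under both regulations, combining an enumeration of mixed deployments with Benders decomposition. We take our model and the single-type cost functions from their study.

In the second stream, Aubin and Ekeland (1976) use the Shapley–Folkman lemma to bound the duality gap by a quantity linear in the number of coupling constraints. Udell and Boyd (2016) and Bi and Tang (2016) refine the bound, and Dubois-Taine and d'Aspremont (2024) construct solutions that meet it. Kerdreux et al. (2017) weaken the dependence on the number of constraints by perturbing the problem. Askari et al. (2021) exploit low-rank data in sparse programs, and Dey and Xu (2026) exploit smoothness. Our model has one coupling constraint per ship type, so the classical argument charges one route's bill per type. We improve this order while satisfying the fleet constraints exactly (Table 1).

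**Table 1. Comparison with the closest results**

| Approach | Method | Guarantee |
|---|---|---|
| Zhuge et al. (2026) | Enumeration and Benders decomposition | Exact; no polynomial time bound |
| Shapley–Folkman argument | Rounding a basic solution | Gap at most $\bar nB\min\{\lvert I\rvert,\lvert R\rvert\}$ |
| This study, at most one switching type | Geometric rounding | Gap $O(\bar nB)$ |
| This study, any fleet | Geometric rounding | Gap $O(\bar nB\min\{\lvert I\rvert,\lvert R\rvert\}^{1/3})$; tight |

*Note:* $R$ is the set of routes.

The third stream supplies our tools. Repeated movement to a vertex while dropping constraints is due to Beck and Fiala (1981). Our coordinates are Minty's (1962) parametrization of a monotone set, and we smooth dual potentials by quadratic inf-convolution, as in Lasry and Lions (1986). Dyadic analysis of transport goes back to Ajtai et al. (1984), whose random planar matchings lose a logarithmic factor. The exponent $1-2/D$ in Proposition 3 is the usual quantization rate (Graf and Luschgy 2000). The new step is a rule for choosing the constraints to keep, which avoids the logarithm for arbitrary points and unequal weights.

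## 3. Model formulation

A company operates weekly services on routes $R$ with ship types $I$. Route $r$ has legs $L_r$ and positive total length. Time is measured in weeks, and the superscripts $E$ and $N$ refer to sailing within and outside ECAs.

**Parameters**

- $a>0$, $b>1$: fuel use per unit distance at speed $v\le V^{\max}$ is $av^b$. The cubic law is $b=2$.
- $Q_i$, $c_i^{\rm fix}>0$: number and weekly fixed cost of type-$i$ ships.
- $c_i^E\ge c_i^N>0$: fuel prices. Type $i$ *switches fuel* if $c_i^E>c_i^N$.
- $\gamma_i\ge0$, $\rho_{rl}\in[0,1]$: carbon charge per unit of fuel, and the share of it payable on leg $l$.
- $d_{rl}^E$, $d_{rl}^N$, $T_r$: sailing distances and total port time.

**Decision variables**

- $q_{ir}$: number of type-$i$ ships on route $r$.
- $t_{rl}$, $t_{irl}^E$, $t_{irl}^N$: common sailing time of a leg, and its division by type $i$.

The model is

$$[\mathrm{M1}]\quad\min\sum_{i,r}c_i^{\rm fix}q_{ir}+\sum_{i,r}\frac{q_{ir}}{\sum_{i'}q_{i'r}}\sum_{l\in L_r}\sum_{X\in\{E,N\}}(c_i^X+\gamma_i\rho_{rl})\,a\,d_{rl}^X\Big(\frac{d_{rl}^X}{t_{irl}^X}\Big)^b \tag{1}$$

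subject to, for all indices,

$$\sum_i q_{ir}=\sum_l t_{rl}+T_r,\qquad t_{irl}^E+t_{irl}^N=t_{rl}, \tag{2}$$

$$\sum_r q_{ir}\le Q_i,\qquad t_{irl}^X\ge d_{rl}^X/V^{\max},\qquad q_{ir}\in\mathbb Z_+. \tag{3}$$

Segments of length zero contribute nothing to (1). Zhuge et al. (2026) write the carbon cost as a general coefficient $c_{irl}^{\rm car}$. We require the product form $\gamma_i\rho_{rl}$, which the EU ETS has with $\rho_{rl}\in\{0,1/2,1\}$.

We assume that [M1] is feasible and denote its optimal value by $Z^*$. Let $Z^{\rm free}$ be the optimal value when $t_{rl}$ may depend on the type, so that the ships on a route share only their round-trip time. The *cost of common schedules* is $Z^*-Z^{\rm free}$.

The *price vector* of type $i$ is $p_i=(c_i^E,c_i^N,\gamma_i)$. Define

$$P=\max_i(c_i^E+\gamma_i),\qquad G=a(V^{\max})^{b+1},\qquad B=PG.$$

From here on, $s$ is the least number of types whose removal leaves all price vectors in one affine plane, and

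$$\kappa=1+\min\{s,|R|\}.$$

Types that do not switch fuel lie in the plane $c^E=c^N$, so $s$ is at most the number of switching types. Without carbon charges, $s=0$.

## 4. Solution method

We solve a linear relaxation, represent its positive variables by points, and round the solution so that ships move only between nearby points on average. In this section and its proofs, $C$ denotes an absolute constant whose value may change between occurrences.

### 4.1. Model properties

An *$n$-ship schedule* for route $r$ is a choice of segment times that respects the speed limit and sums to $n-T_r$. Its *consumption vector* $g\in[0,G]^3$ lists the round-trip fuel use within ECAs, the use outside ECAs, and the total use weighted by $\rho_{rl}$, each divided by $n$. A type-$i$ ship following the schedule costs $c_i^{\rm fix}+\langle p_i,g\rangle$ per week, where $0\le\langle p_i,g\rangle\le B$.

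For each integer $n$ that admits a schedule, let $g_{irn}$ minimize $\langle p_i,g\rangle$. The single-type route cost is

$$f_{ir}(n)=n\big(c_i^{\rm fix}+\langle p_i,g_{irn}\rangle\big).$$

Let $\bar n$ be any given integer such that every $f_{ir}$ attains its minimum at some $n\le\bar n$. It can be chosen independently of the fleet sizes.

An *option* is a triple $o=(i,r,n)$ with $n\le\bar n$ that admits a schedule. We write $i_o,r_o,n_o,p_o,g_o,f_o$ for its data. The relaxation is

$$[\mathrm{M2}]\quad Z^{\rm LP}=\min\Big\{\sum_o f_oy_o:\ \sum_{o:r_o=r}y_o=1\ \ \forall r,\quad\sum_{o:i_o=i}n_oy_o\le Q_i\ \ \forall i,\quad y\ge0\Big\}.$$

**Proposition 1.** *$Z^{\rm LP}\le Z^{\rm free}\le Z^*$.*

*Proof.* Given in EC.1. □

Fix an optimal solution $y$ with support $O$. Let $\pi_r$ and $\lambda_i\ge0$ be optimal multipliers, so that $Z^{\rm LP}=\sum_r\pi_r-\sum_i\lambda_iQ_i$. Put $u_o=c_{i_o}^{\rm fix}+\lambda_{i_o}$ and

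$$\Delta(o,o')=u_o-u_{o'}+\langle p_o-p_{o'},g_{o'}\rangle,\qquad \zeta_o=p_o/P-g_o/G\in[-1,1]^3.$$

Thus $\Delta(o,o')$ is the reduced cost of letting a ship from option $o$ sail the schedule of option $o'$. Optimality makes this cost quadratic in the distance between $\zeta_o$ and $\zeta_{o'}$.

**Proposition 2.** *Let $o,o'\in O$, let $\Pi$ be the orthogonal projection onto a subspace containing $p_o-p_{o'}$, and let $e=|\Pi(\zeta_o-\zeta_{o'})|$. Then*

$$0\le\Delta(o,o')\le Be^2/4,\qquad |p_o-p_{o'}|\le Pe,\qquad |\Pi(g_o-g_{o'})|\le Ge.$$

*Proof.* Given in EC.1. □

### 4.2. Rounding with small transport cost

For finitely supported measures $\mu,\nu$ of equal mass, let $W(\mu,\nu)^2$ be the least cost of transporting $\mu$ to $\nu$ when moving a unit from $x$ to $x'$ costs $|x-x'|^2$. Masses are not normalized.

Consider a finite set of options divided into $m\ge1$ groups. Option $o$ has a weight $w_o\in[0,1]$ and a point $z_o\in[0,1]^D$. A *selection* is a vector $y\ge0$ that sums to one on each group. Its measure $\mu_y$ places mass $w_oy_o$ at $z_o$.

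**Proposition 3.** *Let $D\in\{2,3\}$. Given a selection $y$ and $s\ge0$ linear functions, one can construct a selection $y'$ such that:*

*(i) the total mass and the values of the $s$ functions are unchanged;*

*(ii) at most $136(s+1)$ entries of $y'$ are fractional;*

*(iii) $W(\mu_y,\mu_{y'})^2\le Cm^{1-2/D}$.*

*For rational data, the construction takes polynomial time.*

*Proof.* Given in EC.2. □

The planar case is the delicate one, because charging each length scale separately would lose a logarithmic factor. Mass can be relayed cheaply through densely occupied regions, so only sparse regions are expensive to cross. The construction preserves the masses around the largest sparse regions for the longest time.

### 4.3. Rounding algorithm for the MINLP model

The algorithm for the mixed-integer nonlinear program (MINLP) [M1] has four steps.

**Algorithm 1.**

1. Solve [M2]. Find a plane containing the price vectors of all but $s$ types, and call those $s$ types *exceptional*. Let $\Pi$ project onto the direction space of the plane.
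2. Apply Proposition 3 to $O$, with routes as groups, $D=2$, and the points $\Pi\zeta_o$ rescaled by a fixed factor into a unit square. Use weight zero for exceptional types and $n_o/\bar n$ otherwise. Preserve the number of ships used of each exceptional type. Call the result $y'$.
3. On the routes where $y'$ is fractional, apply Proposition 3 with $D=3$, the rescaled points $\zeta_o$, weights $n_o/\bar n$, and no linear functions. Call the result $y''$.
4. On each route, take an option with $y''_o>0$ and the smallest $n_o$, and fix its ship count and schedule. Assign the ships to these schedules by solving a transportation problem.

**Theorem 1.** *Algorithm 1 returns a feasible solution of [M1] with cost at most*

$$Z^{\rm LP}+C\,\bar nB\,\kappa^{1/3}.$$

*Hence $Z^*-Z^{\rm free}\le Z^*-Z^{\rm LP}\le C\bar nB\kappa^{1/3}$. For a fixed integer $b$ and rational data, the algorithm can be run in time polynomial in the input length and $\bar n$.*

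*Proof.* Given in EC.3. □

The cases with $\kappa\le2$ include the fleets considered by Zhuge et al. (2026).

**Corollary 1.** *If at most one type switches fuel, or if there is no carbon charge, then $Z^*-Z^{\rm LP}\le C\bar nB$ for any numbers of types and routes.*

## 5. Worst-case instances

We now show that Theorem 1 cannot be improved in order. In this section and its proofs, the positive constants $c$ and $C$ may depend on $b$.

### 5.1. Instance settings

Take positive integers $M,K,A,\alpha_1,\dots,\alpha_m$ with $\sum_j\alpha_j=KA$. Set $a=1$, $V^{\max}=7$, and $\delta=1/M$. Each of the $M^3$ grid points $\theta\in\{1+\delta,1+2\delta,\dots,2\}^3$ receives $K$ types and $m$ routes.

Type $i=(\theta,k)$, $1\le k\le K$, has $A$ ships and

$$c_i^{\rm fix}=\frac{|\theta|^2}{2},\qquad h_i=(4,7,7)-\theta+\frac{k\delta}{12K}(\theta_2,-\theta_1,0), \tag{4}$$

$$v_{il}=\frac{(b+1)c_i^{\rm fix}}{b\,h_{il}},\qquad \tau_{il}=\frac{h_{il}}{(b+1)v_{il}^b}\qquad(l=1,2,3). \tag{5}$$

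Its prices are $c_i^N=\tau_{i1}$, $c_i^E=\tau_{i2}$, and $\gamma_i=2(\tau_{i3}-\tau_{i1})$. We have $h_{i1}\in[7/4,13/4]$ and $h_{i2},h_{i3}\in[19/4,25/4]$. Therefore $c_i^E>c_i^N$, $\gamma_i>0$, and $v_{il}<7$.

Route $r=(\theta,j)$ has three legs. Leg 1 is unregulated, leg 2 lies within an ECA with no carbon charge, and leg 3 lies outside ECAs with $\rho_{r3}=1/2$. Type $i$ thus pays $\tau_{il}$ per unit of fuel on leg $l$. Leg $l$ has length $T_r\theta_l$, where the port time is

$$T_r=\frac{\alpha_j}{1+\sum_l\theta_l/v_{il}},\qquad i=(\theta,k).$$

This value does not depend on $k$, because $\langle\theta,h_i\rangle$ does not. We call the types $(\theta,k)$ *native* to the route, and we define its base cost as

$$\beta_r=T_r\big(\langle\theta,(4,7,7)\rangle-|\theta|^2/2\big).$$

**Proposition 4.** *These instances are feasible, have $c\le B\le C$, and admit $\bar n=\lceil C\max_j\alpha_j\rceil$. Every native type has $f_{ir}(\alpha_j)=\beta_r$. In any feasible plan, a route $r=(\theta,j)$ with $n$ ships costs at least $\beta_r+\sum_i(q_{ir}/n)E_i$, where all $E_i\ge0$ and:*

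*(i) $E_i\ge c\alpha_j\delta^2/K^2$ for every type, except possibly one native type;*

*(ii) $E_i\ge c\alpha_j\min\{\delta^2,\ln^2(n/\alpha_j)\}$ for every type.*

*Proof.* Given in EC.4. □

### 5.2. Impact of the number of ship types on cost

**Theorem 2.** *For every $b>1$ and all positive integers $M$ and $A$, there is an instance with $M^3$ three-leg routes, $2M^3$ types, and $\bar n=\Theta(A)$ such that*

$$Z^*-Z^{\rm free}\ge c\,\bar nB\,M.$$

*Since $\kappa\le1+M^3$, this matches Theorem 1 up to a constant factor.*

*Proof.* Given in EC.5. □

### 5.3. Impact of the number of ship types on approximability

The next result compares an algorithm with the true optimum, so it also applies to methods based on stronger relaxations.

**Theorem 3.** *Let $b=2$, and fix $C'>0$ and $0<\varepsilon<1/3$. Unless P = NP, no algorithm running in time polynomial in the input length and $\bar n$ always returns a feasible solution of [M1] with cost at most $Z^*+C'\bar nB\kappa^{1/3-\varepsilon}$.*

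*Proof.* Given in EC.5. □

## 6. Conclusions

For carbon costs of product form, this study determines the worst-case order of the cost of common schedules. New technologies that burn one fuel throughout the voyage may create more mixed routes, but they do not make the total loss accumulate. Unbounded growth, measured in full-speed route bills, requires carbon charges together with many fuel-switching types. Even then it follows a cube-root law.

The constants in our proofs are large and have not been optimized, and we report no computational experiments. The theorems therefore describe growth rates and do not give sharper numerical bounds for a three-type fleet. For a particular instance, [M2] provides a lower bound against which any plan can be checked. We make no claim for arbitrary coefficients $c_{irl}^{\rm car}$.

## Electronic Companion

### EC.1. Proofs of Propositions 1 and 2

**Proposition 1.** The second inequality holds because the free model is a relaxation. For the first, take a solution of the free model with $n_r=\sum_iq_{ir}$. Route $r$ costs at least $\sum_i(q_{ir}/n_r)f_{ir}(n_r)$. Put weight $q_{ir}/n_r$ on $(i,r,n_r)$. If $n_r>\bar n$, put it instead on $(i,r,n)$, where $n\le\bar n$ minimizes $f_{ir}$. This gives a feasible solution of [M2] with no greater cost. □

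**Proposition 2.** Dual feasibility for the option $(i_o,r_{o'},n_{o'})$ and the optimality of its consumption vector give

$$\pi_{r_{o'}}\le n_{o'}\big(u_o+\langle p_o,g_{o'}\rangle\big).$$

Complementary slackness gives

$$\pi_{r_{o'}}=n_{o'}\big(u_{o'}+\langle p_{o'},g_{o'}\rangle\big). \tag{6}$$

Hence $\Delta(o,o')\ge0$, and likewise $\Delta(o',o)\ge0$. Let $x=(p_o-p_{o'})/P$ and $x'=\Pi(g_{o'}-g_o)/G$. Then $e=|x+x'|$ and

$$0\le\Delta(o,o')+\Delta(o',o)=B\langle x,x'\rangle\le Be^2/4.$$

Since $\langle x,x'\rangle\ge0$, we also have $|x|^2+|x'|^2\le e^2$. □

### EC.2. Proof of Proposition 3

Move each point by at most $m^{-1/2}$ so that the points are distinct and lie on a dyadic grid of polynomial size in $[0,1)^D$. The total mass is at most $m$, so this changes $W$ by at most 2. Write $\mu=\mu_y$.

**Step 1: The tree.** Starting from $[0,1)^D$, split a cube into its $2^D$ half-open children whenever its $\mu$-mass exceeds one. A single point has mass at most one, so the tree has polynomial size. Write $\ell_U$ for the side of a cube $U$ and $U^+$ for its parent, which is its first ancestor. Number the leaves $\Lambda_1,\Lambda_2,\dots$ by nonincreasing side.

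For a set $\mathcal E$ of leaves, put $\sigma(\mathcal E)=\sum_{\Lambda\in\mathcal E}\ell_\Lambda^2$, and let $S$ be this sum over all leaves. If $D=2$, then $S=1$. If $D=3$, at most $m$ cubes of each size are split, so $S\le\sum_{j\ge0}4^{-j}\min\{8^j,8m\}$. In both cases,

$$S\le Cm^{1-2/D}. \tag{7}$$

**Step 2: The rounding.** Order the options so that those in any cube of the tree are consecutive. Let $j_0\ge0$ be the least integer with $2^{j_0}\ge s+1$. Let $j_1\ge j_0$ be the least integer for which $2^{j_1}$ is at least the number of options. We perform stages $j=j_1,j_1-1,\dots,j_0$, and each stage $j$ starts with at most $136\cdot2^j$ fractional entries.

At stage $j$, *protect* all children of the $t$th ancestor of $\Lambda_k$ whenever $t\ge1$, that ancestor exists, and $k2^t\le2^j$. There are fewer than $2^j$ such pairs $(k,t)$, so at most $8\cdot2^j$ cubes are protected.

Cut the ordered list of fractional entries after every eighth entry and at both ends of every protected cube. This produces at most $33\cdot2^j+1$ blocks. Keep the integral entries fixed. Move to a vertex of the polytope of selections that preserve the mass of each block and the $s$ linear functions.

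Apart from the group equations, there are at most $34\cdot2^j$ equations. At a vertex, the number of positive entries therefore exceeds the number of groups by at most $34\cdot2^j$. Each fractional group has at least two positive entries, so at most $68\cdot2^j=136\cdot2^{j-1}$ entries remain fractional. This maintains the invariant and proves (i) and (ii).

We will use three properties of stage $j$.

- (a) It preserves the mass of each protected cube.
- (b) It changes the mass of any cube of the tree by at most 16, because at most two blocks lie partly inside the cube.
- (c) It changes entries in at most $136\cdot2^j$ cubes of each size.

Let $\nu=\mu_{y'}$ and $W=W(\mu,\nu)$. If the root is not split, then $W^2\le D$ and (iii) holds. Assume from now on that it is split.

**Step 3: Counting changes.** Let $J_t(\Lambda)$ be the number of stages that change the mass of some child of the $t$th ancestor of $\Lambda$. Set it to zero if that ancestor does not exist. For integers $t,u\ge1$, let $\mathcal E_{t,u}=\{\Lambda:J_t(\Lambda)\ge u\}$. We claim that

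$$\sigma(\mathcal E_{t,u})\le S\min\{1,\,C16^t2^{-u}\}. \tag{8}$$

Let $k(\ell)$ be the number of leaves with side at least $\ell$, and suppose that $\Lambda_k\in\mathcal E_{t,u}$ has side $\ell$. By (a), every stage counted in $J_t(\Lambda_k)$ has $2^j<k2^t\le k(\ell)2^t$. There are at least $u$ such stages, so one of them has $2^j<k(\ell)2^{t-u+1}$.

By (c), the stages satisfying this last inequality together change entries in at most $272\,k(\ell)2^{t-u+1}$ cubes of side $2^t\ell$. Each such cube contains at most $8^t$ leaves of side $\ell$. Thus $\mathcal E_{t,u}$ has at most $544\,k(\ell)16^t2^{-u}$ leaves of side $\ell$. Summing over dyadic $\ell$ and using $\sum_\ell\ell^2k(\ell)\le4S/3$ proves (8).

**Step 4: A dual potential.** Let $\Gamma$ be the support of an optimal transport plan from $\mu$ to $\nu$. Linear programming duality gives functions $\varphi$ and $\chi$ on the two supports with

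$$\chi(x_1)-\varphi(x_0)\le|x_0-x_1|^2,\qquad W^2=\int\chi\,d\nu-\int\varphi\,d\mu,$$

and the inequality is an equality on $\Gamma$. Define

$$F(x)=\min_{x_0\in\operatorname{supp}\mu}\{\varphi(x_0)+4|x-x_0|^2\},\qquad \omega(x)=\min_{(x_0,x_1)\in\Gamma}\{|x-x_0|+|x_0-x_1|\}.$$

Then $F\le\varphi$ on the support of $\mu$, $F\ge\chi$ on the support of $\nu$, and $\omega$ is 1-Lipschitz. With $\eta=\nu-\mu$, we obtain

$$W^2\le\int F\,d\eta,\qquad\int\omega^2\,d\mu\le W^2. \tag{9}$$

Let $x^*$ attain the minimum defining $F(x)$, and let $(x_0,x_1)\in\Gamma$. Then

$$\varphi(x^*)\ge\chi(x_1)-|x^*-x_1|^2\ge\varphi(x_0)-|x^*-x_1|^2.$$

The minimality of $x^*$ now gives $4|x-x^*|^2\le4|x-x_0|^2+|x^*-x_1|^2$. Taking square roots and using the triangle inequality yields $|x-x^*|\le3|x-x_0|+|x_0-x_1|$. Consequently, almost everywhere,

$$|\nabla F(x)|=8|x-x^*|\le24\,\omega(x). \tag{10}$$

**Step 5: Summing over a set of leaves.** Put $\omega_\Lambda=\sup_\Lambda\omega$. We claim that every set $\mathcal E$ of leaves satisfies

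$$\sum_{\Lambda\in\mathcal E}\ell_\Lambda\omega_\Lambda\le C(W+\sqrt S)\sqrt{\sigma(\mathcal E)}. \tag{11}$$

Assign each leaf $\Lambda$ to an inclusion-minimal split cube $H\subseteq\Lambda^+$. Then $\omega_\Lambda\le\inf_H\omega+2\sqrt D\,\ell_\Lambda$. Minimal split cubes are disjoint and have $\mu$-mass above one, so (9) gives $\sum_H(\inf_H\omega)^2\le W^2$.

At most $2^D$ leaves of each size are assigned to a given $H$, since their parent contains $H$. The sides of the leaves of $\mathcal E$ assigned to $H$ therefore sum to at most $2^{D+1}$ times the largest of them. By the Cauchy–Schwarz inequality, the left side of (11) is at most $2^{D+1}W\sqrt{\sigma(\mathcal E)}+2\sqrt D\,\sigma(\mathcal E)$. This proves the claim.

**Step 6: Summing over the tree.** Let $F_U$ be the Lebesgue average of $F$ over $U$. Since $\eta$ has total mass zero, telescoping along the tree gives

$$\int F\,d\eta=\sum_{U\ne\rm root}\eta(U)(F_U-F_{U^+})+\sum_\Lambda\int_\Lambda(F-F_\Lambda)\,d\eta. \tag{12}$$

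The Poincaré inequality states that $\int_U|F-F_U|\le\frac12\operatorname{diam}(U)\int_U|\nabla F|$ for Lipschitz $F$ on a bounded convex domain $U$ (Acosta and Durán 2004). Applying it to $U^+$ and using (10) and $D\ge2$, we get

$$|F_U-F_{U^+}|\le C\ell_{U^+}^{1-D}\sum_{\Lambda\subset U^+}\ell_\Lambda^D\omega_\Lambda\le C\sum_{\Lambda\subset U^+}\frac{\ell_\Lambda}{\ell_{U^+}}\,\ell_\Lambda\omega_\Lambda.$$

If $U^+$ is the $t$th ancestor of $\Lambda$, then $\ell_\Lambda/\ell_{U^+}=2^{-t}$, and (b) gives $|\eta(U)|\le16J_t(\Lambda)$. On a leaf, $|F-F_\Lambda|\le C\ell_\Lambda\omega_\Lambda$ and $\mu(\Lambda)+\nu(\Lambda)\le2+16J_1(\Lambda)$. Thus (9), (12), and (11) imply

$$W^2\le C\sum_\Lambda\ell_\Lambda\omega_\Lambda\Big(1+\sum_{t\ge1}2^{-t}J_t(\Lambda)\Big)\le C(W+\sqrt S)\Big(\sqrt S+\sum_{t\ge1}2^{-t}\sum_{u\ge1}\sqrt{\sigma(\mathcal E_{t,u})}\Big).$$

By (8), the sum over $u$ is at most $Ct\sqrt S$. Hence $W^2\le C(W+\sqrt S)\sqrt S$, which gives $W^2\le CS$. Together with (7), this proves (iii). □

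### EC.3. Proof of Theorem 1

**The two roundings.** Step 2 of the algorithm yields a transport plan $\xi^1(o,o')$ between the ship quantities $(n_oy_o)$ and $(n_oy'_o)$. For nonexceptional types, use an optimal plan for Proposition 3(iii), multiplied by $\bar n$, and put $e_1=|\Pi(\zeta_o-\zeta_{o'})|$. For an exceptional type, match its options arbitrarily among themselves and put $e_1=0$. This matching exists because the type's usage is preserved, and Proposition 2 applies to it with the zero projection.

Step 3 acts on at most $136\kappa$ routes. It yields a plan $\xi^2(o',o'')$ between $(n_oy'_o)$ and $(n_oy''_o)$, which is the identity on the other routes. With $e_2=|\zeta_{o'}-\zeta_{o''}|$, Proposition 3 gives

$$\sum\xi^1e_1^2\le C\bar n,\qquad\sum\xi^2e_2^2\le C\bar n\kappa^{1/3}.$$

Combine the plans by setting $\xi(o,o',o'')=\xi^1(o,o')\xi^2(o',o'')/(n_{o'}y'_{o'})$ whenever $y'_{o'}>0$. On the support of $\xi$, Proposition 2 gives

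$$\Delta(o,o'')=\Delta(o,o')+\Delta(o',o'')+\langle p_o-p_{o'},g_{o''}-g_{o'}\rangle\le B\Big(\frac{e_1^2}4+\frac{e_2^2}4+e_1e_2\Big).$$

Therefore $\sum\xi\,\Delta(o,o'')\le C\bar nB\kappa^{1/3}$.

**Cost.** Let $\xi(o,o',o'')$ ships of type $i_o$ sail the schedule of $o''$. This fractional assignment uses each type exactly as much as $y$ does. By (6) and complementary slackness for the fleet constraints, its cost is

$$\sum\xi\,\big(c_{i_o}^{\rm fix}+\langle p_o,g_{o''}\rangle\big)=\sum_r\pi_r-\sum_i\lambda_iQ_i+\sum\xi\,\Delta(o,o'')\le Z^{\rm LP}+C\bar nB\kappa^{1/3}.$$

At most 68 routes are fractional in $y''$. Each receives at least as many ships as the option chosen in Step 4 requires. Discard the surplus and put the remaining ships on the chosen schedule. Fixed costs do not increase, and the new fuel and carbon bill is at most $\bar nB$ per route.

We now have a fractional solution of the transportation problem in Step 4, at an additional cost of at most $68\bar nB$. Its supplies and demands are integers, so it has an integral optimal solution that costs no more. All types on a route use the same segment times, so this solution satisfies (2) and (3), and its cost equals (1).

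**Running time.** The plane in Step 1 is found by examining triples of price vectors. The only optimality property of the consumption vectors used above is $\langle p_i,g_{irn}\rangle\le\langle p_i,g_{i'rn}\rangle$ for all $i,i'$.

For each option, compute a rational schedule whose cost is within $B/|R|$ of $f_{ir}(n)$. This is a separable convex allocation problem with one equation, and it can be solved to that accuracy in polynomial time. Redefine $g_{irn}$ as the best vector for type $i$ among the $|I|$ vectors computed for $(r,n)$. The required property then holds exactly, the vectors are rational for integer $b$, and the value of [M2] rises by at most $B$. The projected points are needed only to the accuracy allowed at the start of EC.2. The remaining work consists of building the two trees and solving polynomially many linear programs. □

### EC.4. Proof of Proposition 4

The quantities in (4) and (5) lie between positive constants. Hence $c\le B\le C$ and $c\alpha_j\le T_r<\alpha_j$.

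Time assigned to a segment of length zero is wasted, so we may assume that all ships sail leg $l$ at a common speed $v_l$. Then $n=T_r(1+\sum_l\theta_l/v_l)$. Put $\psi(x)=(b/x+x^b)/(b+1)$. By (5),

$$c_i^{\rm fix}/v_l+\tau_{il}v_l^b=h_{il}\,\psi(v_l/v_{il}).$$

The route therefore costs $\beta_r+\sum_i(q_{ir}/n)E_i$, where

$$E_i=T_r\Big(c_i^{\rm fix}+\sum_l\theta_lh_{il}\,\psi(v_l/v_{il})\Big)-\beta_r.$$

The function $x\mapsto\psi(e^x)$ has value 1 and derivative 0 at zero, and its second derivative is at least $1/2$. Thus $\psi(x)\ge1+\frac14\ln^2x$.

Consider a type $i=(\theta',k)$. The last term of $h_i$ in (4) is orthogonal to $\theta'$ and has norm at most $\delta/4$. If $\theta'\ne\theta$, then $|\theta-\theta'|\ge\delta$, and

$$E_i\ge T_r\Big(\tfrac12|\theta-\theta'|^2-\tfrac\delta4|\theta-\theta'|\Big)\ge T_r\delta^2/4. \tag{13}$$

If the type is native, then $T_r(c_i^{\rm fix}+\langle\theta,h_i\rangle)=\beta_r$. Since $\theta_lh_{il}\ge1$,

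$$E_i\ge\frac{T_r}4\sum_l\ln^2(v_l/v_{il}). \tag{14}$$

Two distinct native types satisfy $|\ln(v_{i1}/v_{i'1})|=|\ln(h_{i1}/h_{i'1})|\ge\delta/(39K)$. At most one native type can therefore have $|\ln(v_1/v_{i1})|<\delta/(78K)$. With (13) and (14), this proves (i).

The actual sailing times sum to $n-T_r$, while a native type's times at the speeds $v_{il}$ sum to $\alpha_j-T_r$. Hence some leg satisfies

$$|\ln(v_l/v_{il})|\ge\Big|\ln\frac{n-T_r}{\alpha_j-T_r}\Big|\ge|\ln(n/\alpha_j)|.$$

With (13) and (14), this proves (ii).

For a native type, the speeds $v_l=v_{il}$ give $n=\alpha_j$ and $E_i=0$. Thus $f_{ir}(\alpha_j)=\beta_r$, and the instance is feasible because $\sum_j\alpha_j=KA$. Finally, every type has $f_{ir}(\alpha_j)\le(6+B)\alpha_j$ and $f_{ir}(n)\ge3n/2$, which justifies the choice of $\bar n$. □

### EC.5. Proofs of Theorems 2 and 3

**Theorem 2.** Take $K=2$, $m=1$, and $\alpha_1=2A$. Give each route its $2A$ native ships, and let each type sail at its speeds $v_{il}$. This shows that $Z^{\rm free}\le\sum_r\beta_r$.

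Now consider any feasible solution of [M1]. If a route has at least $3A/2$ ships, then at least one third of them are outside the excepted type of Proposition 4(i). If it has fewer, Proposition 4(ii) applies with $n/\alpha_1<3/4$. In either case the route costs at least $\beta_r+cA\delta^2$. Summing over the $M^3$ routes gives $Z^*-Z^{\rm free}\ge cAM$. The result follows because $\bar nB=\Theta(A)$. □

**Theorem 3.** We reduce from 3-Partition, which is NP-complete even for unary input (Garey and Johnson 1979). Given $m=3K$ integers $A/4<\alpha_j<A/2$ with sum $KA$, it asks whether they can be divided into $K$ sets, each of sum $A$. Build the instance of Section 5.1 from these integers. Its data are rational because $b=2$.

Call a route $(\theta,j)$ *exact* if it has exactly $\alpha_j$ ships, all of one native type. If all routes of some grid point are exact, their types define the required partition. Conversely, a partition makes every route exact at cost $\beta_r$, so that $Z^*=\sum_r\beta_r$.

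A route that is not exact costs at least $\beta_r+c\delta^2/(AK^2)$. If $n=\alpha_j$, this follows by applying Proposition 4(i) to one of its ships. Otherwise it follows from Proposition 4(ii) and $|\ln(n/\alpha_j)|\ge1/(2\alpha_j)$. A plan with a nonexact route at every grid point therefore costs at least

$$\sum_r\beta_r+\frac{cM}{AK^2}.$$

Since $\kappa\le KM^3$, the error allowed in the theorem is at most $CC'AK^{1/3}M^{1-3\varepsilon}$. We can choose $M$ polynomial in $AK$ so that this is less than $cM/(AK^2)$. The instance and $\bar n$ then have polynomial size. If a partition exists, the algorithm's plan must be exact on all routes of some grid point. If none exists, no plan has this property. Inspecting the plan thus decides 3-Partition in polynomial time. □
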